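# Global Extremum Seeking without Time-Scale Separation for Strictly Passive Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study phase-modulated extremum seeking for dynamic plants with any number of inputs. The steady-state cost is bounded below and has a bounded Hessian. The plant is strictly passive, up to a quartic term in the input speed, from the rate of the steady-state cost to the rate of the measured cost. Under additional growth conditions on the cost, which do not require convexity, we prove a global ultimate bound for every gain, frequency and amplitude. With a prescribed decaying amplitude, and without the growth conditions, the gradient tends to zero for every gain and frequency. Wiener–Hammerstein plants with identical actuators are covered when their overall transfer function is strictly positive real. For these plants, under the growth conditions and for small amplitude, there is a globally asymptotically stable periodic solution. Conversely, positive realness is necessary for practical convergence at every frequency, and a second-order lag with a quadratic cost has divergent solutions for every tuning.

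## 1. Introduction

Extremum seeking optimizes the steady state of a plant using only measurements of its cost. Its stability theory rests on a separation of time scales: the dither is slower than the plant, and the adaptation is slower than the dither. Averaging and singular perturbations then give local [13] or semi-global [17] stability, for tunings whose admissible range depends on the unknown plant.

Karafyllis and Krstic [11] recently obtained non-local convergence to a periodic solution without these two tools. Their result concerns a static map of one variable, a bounded interval of initial conditions and a small gain. They leave open the cases of several variables and of plant dynamics.

Several works relax the classical separation. For plants made of linear blocks and a static map, local results under frequency-domain conditions are given in [2, 12], and semi-global results with a sufficiently fast dither in [15]. Proportional-integral and dual-mode schemes [6, 7] avoid slow tuning, under conditions on the gains or the frequency. Haring and Johansen [9] prove global convergence for general nonlinear plants by letting the frequencies and other parameters decay, so that the time scales eventually separate. For static maps, large gains are studied in [4], and global practical stability at high frequency is proved in [1]. We know of no earlier global result for a dynamic plant that holds for all constant values of the gain, the frequency and the amplitude.

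This paper shows that passivity can take the place of time-scale separation. We use the bounded-rate law of Scheinker and Krstic [16], with one phase shared by all inputs. Under the assumptions of Section 2 we prove two main results:

1) Theorem 1 gives a global ultimate bound for every tuning, and a periodic solution for finite-dimensional plants whose state is ultimately bounded under bounded inputs.

2) Theorem 2 shows that one controller, with fixed gain and frequency and a decaying amplitude, drives the gradient to zero for all admissible plants and costs.

Section 3 treats Wiener–Hammerstein plants. Theorem 3 there is a global, multivariable counterpart, with plant dynamics, of Theorem 4 in [11]. The change of control law cannot be avoided, since the law studied in [11] has finite escape times for quadratic costs. Section 4 shows what fails without passivity. The proofs are collected in Section 5, and Section 6 lists open questions.

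**Notation.**

* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\mathbb R_+=[0,+\infty)$.
* A proper rational function $P$ with all poles in the open left half-plane is *positive real* if $\operatorname{Re}P(i\nu)\ge0$ for all $\nu\in\mathbb R$. It is *strictly positive real* (SPR) if $\inf_{\nu}(1+\nu^2)\operatorname{Re}P(i\nu)>0$.
* $P*w$ is the convolution of the impulse response of $P$, including its Dirac part, with a function $w$ on $\mathbb R$.
* A solution is *entire* if it is defined for all $t\in\mathbb R$.

## 2. Main Results

Consider a plant with input $u(t)\in\mathbb R^n$, measured cost $z(t)\in\mathbb R$ and steady-state cost $h(u)$. The signal $y(t)=h(u(t))$ is not measured. The controller is

$$\dot u=a\omega\,U'(\theta),\qquad \theta=\omega t+kz, \tag{2.1}$$

with gain $k>0$, frequency $\omega>0$ and amplitude $a>0$. The dither shape $U:\mathbb R\to\mathbb R^n$ is smooth and $2\pi$-periodic, and the values of $U'$ span $\mathbb R^n$. An example is $U_j(\theta)=\sin(j\theta)/j$. For $n=1$ it gives the law of [16].

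A solution of the closed loop is an input–output pair $(u,z)$ of the plant, of class $C^1$ on $\mathbb R_+$, that satisfies (2.1). We use the following assumptions.

**(H1)** $h\in C^2(\mathbb R^n)$ is bounded below, and $|\nabla^2h|\le L$ on $\mathbb R^n$.

**(H2)** There exist $u^*\in\mathbb R^n$ and $\mu>0$ such that, for all $u$,
$$|\nabla h(u)|\ge\mu|u-u^*|,\qquad h(u)-h(u^*)\ge\tfrac\mu2|u-u^*|^2 .$$

**(P)** There exist $\delta>0$ and $\gamma\ge0$ such that every $C^1$ input–output pair of the plant admits a locally absolutely continuous function $S$ with

$$\delta(y-z)^2\le S,\qquad \dot S\le\dot y\,\dot z-\delta(\dot z^2+S)+\gamma|\dot u|^4\quad\text{a.e.} \tag{2.2}$$

Assumption (H2) holds for strongly convex costs but does not imply convexity. For $\gamma=0$, (P) is strict passivity from $\dot y$ to $\dot z$, with a storage function that controls the lag $y-z$. The quartic term allows for actuator dynamics. The plant may be arbitrarily slow, and the controller uses none of the constants above.

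**Theorem 1:** *Suppose that (H1), (H2) and (P) hold, and let $\bar\omega>0$ be arbitrary. There exists $C>0$, depending only on $\bar\omega,U,L,\mu,\delta,\gamma$, such that for all $k>0$, $a>0$ and $\omega\in(0,\bar\omega]$, every solution of the closed loop satisfies*

$$\limsup_{t\to+\infty}|u(t)-u^*|\le C\,a\,(1+ka^2)^8 . \tag{2.3}$$

*Suppose in addition that the plant is a forward complete finite-dimensional system $\dot\xi=f(\xi,u)$, $z=g(\xi,u)$ with $f,g\in C^1$, and that for each $R$ there is $R'$ such that $\limsup|u|\le R$ implies $\limsup|\xi|\le R'$. Then the closed loop has a $2\pi/\omega$-periodic solution for all $k,a,\omega>0$.*

Thus no tuning and no initial condition can make the input diverge. At any fixed gain and frequency, the ultimate error is $O(a)$ as $a\to0$. The second result removes this error.

**Theorem 2:** *Suppose that (H1) and (P) hold. Let $k,\omega,a_0>0$ be arbitrary, and use the amplitude $a(t)=a_0(1+\omega t)^{-1/3}$ in (2.1). Then every solution of the closed loop satisfies $\nabla h(u(t))\to0$ as $t\to+\infty$. If (H2) also holds, then $u(t)\to u^*$.*

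Both theorems come from one exact identity. For constant $a$, the centre $v=u-aU(\theta)$ of the dither satisfies

$$\nabla h(u)\cdot\dot v=-\frac k\omega\,\dot y\,\dot z . \tag{2.4}$$

The right-hand side is a negative multiple of the supply rate in (2.2). Up to a controlled error, whatever the plant dissipates therefore lowers the sum of the cost at the centre and the stored energy.

**Example 1:** Let $\dot z=\psi(y-z)$, where $\psi\in C^1$ and $\kappa_1s^2\le s\psi(s)\le\kappa_2s^2$ with $\kappa_1>0$. The function $S=\int_0^{y-z}\psi(s)\,ds$ satisfies $\dot S=\dot y\dot z-\dot z^2$ and is comparable to both $(y-z)^2$ and $\dot z^2$. Hence (P) holds. For $\psi(s)=s/\tau$, the phase obeys

$$\tau\ddot\theta+\dot\theta-\omega=ka\omega\,\nabla h(u)\cdot U'(\theta).$$

This is a pendulum equation of the kind studied for phase-locked loops [14]. Far from the minimizer the phase can lock, so the dither stops oscillating and averaging does not apply. A global proof has to cover this regime. ◁

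**Example 2:** Let the cost heat one end of a rod, where the temperature is measured:

$$T_t=T_{rr}\ \ (0<r<1),\qquad T_r(t,0)=z-y,\qquad T_r(t,1)=0,\qquad z=T(t,0).$$

For smooth solutions, $S=\frac12\int_0^1T_t^2\,dr$ satisfies $\dot S=\dot y\dot z-\dot z^2-\int_0^1T_{tr}^2\,dr$. Moreover, $y-z=\int_0^1T_t\,dr$ and $S\le\dot z^2+\int_0^1T_{tr}^2\,dr$. Hence (2.2) holds with $\delta=1/2$ and $\gamma=0$, and (2.3) and Theorem 2 apply to such solutions. ◁

## 3. Applications to Wiener–Hammerstein Plants

A standard model in extremum seeking [2, 12, 15] places the cost between linear actuator and sensor dynamics:

$$\begin{aligned}\dot\xi_j&=A_1\xi_j+b_1u_j,& x_j&=c_1\xi_j+d_1u_j\qquad(j=1,\dots,n),\\ \dot\xi_0&=A_2\xi_0+b_2h(x),& z&=c_2\xi_0+d_2h(x).\end{aligned} \tag{3.1}$$

All channels have the same actuator, which is no restriction when $n=1$. We assume that $A_1,A_2$ are Hurwitz, and that the transfer functions $W$ of the actuator and $G$ of the sensor satisfy $W(0)=G(0)=1$. Either block may be absent. Set

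$$P(s)=G(s)W(s).$$

**Proposition 1:** *If (H1) holds and $P$ is SPR, then plant (3.1) satisfies (P), with $S$ a continuous function of the state and the input.*

Theorem 2 therefore applies to (3.1), and under (H2) so do both parts of Theorem 1. For small amplitude the dynamics can be described completely.

**Theorem 3:** *Suppose that (H1) and (H2) hold and that $P$ is SPR. For all $k,\omega>0$ there exist $a^*,C>0$ such that, for every $a\in(0,a^*)$, the closed loop (2.1), (3.1) has exactly one bounded entire solution. This solution is $2\pi/\omega$-periodic, satisfies $|u(t)-u^*|\le Ca$ for all $t$, and is globally asymptotically stable.*

The threshold $a^*$ does not depend on the initial condition. Theorem 3 is the only one of our convergence results that needs a small parameter.

**Example 3:** A planar vehicle with mass $m>0$, drag $b>0$ and constant thrust $F$ steers by the measured value of a field $h$:

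$$m\ddot x+b\dot x=F(\cos\theta,\sin\theta),\qquad\theta=\omega t+kh(x).$$

With $u=x+(m/b)\dot x$, this is (2.1), (3.1) with $P(s)=b/(ms+b)$ and $a=F/(b\omega)$. Under (H1) and (H2), all motions are ultimately bounded whatever the parameters. For small thrust they all converge to one periodic motion near the source. ◁

## 4. Plants That Are Not Passive

In this section $n=1$ and $U=\sin$. The first result is a form of the classical phase condition at the dither frequency (compare [2, 12]).

**Theorem 4:** *Consider (2.1), (3.1) under (H1) and (H2). Suppose that $\operatorname{Re}P(i\omega)<0$, and let $k>0$. There exists $\rho>0$ such that, for every $a\in(0,\rho]$ and almost every initial state, $\limsup_{t\to+\infty}|u(t)-u^*|>\rho$.*

Consequently, for global practical convergence at every frequency, strict positive realness is sufficient and positive realness is necessary.

One might expect a slow dither to restore global convergence when $P$ is not positive real. This is false already for two first-order lags in series.

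**Theorem 5:** *Let $h(u)=u^2/2$, and consider (2.1) with the plant*

$$\ddot z+\alpha\dot z+\beta z=\beta h(u). \tag{4.1}$$

*For all $\alpha,\beta,k,\omega,a>0$ there is a non-empty open set of initial states for which $u(t)\to+\infty$.*

For the same cost and controller, one lag gives bounded solutions for every tuning, while two lags give divergent solutions for every tuning. In particular, the global conclusion of Theorem 1 can be destroyed by an additional lag, however fast.

## 5. Proofs

We use two known facts.

**Fact I** ([8, Chapter 2]). Let $\Pi:\mathbb R^N\to\mathbb R^N$ be continuous, and suppose that some ball contains all but finitely many terms of each forward orbit. Then $\Pi$ has a fixed point. The union of its bounded two-sided orbits is compact and Lyapunov stable, and attracts every bounded set.

**Fact II** (Meyer–Kalman–Yakubovich lemma [10, Section 3.5]). Let $(A,b,c,d)$ be a realization, not necessarily minimal, of an SPR function, with $A$ Hurwitz. There exist a positive definite quadratic form $Q$ and $\kappa>0$ such that, for all $\zeta,w$,
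$$\nabla Q(\zeta)\cdot(A\zeta+bw)\le w(c\zeta+dw)-\kappa|\zeta|^2 .$$

We take $\omega t$ as the new time. Then (2.2) holds with $S/\omega$, $\delta\min(1,1/\bar\omega)$ and $\gamma\bar\omega^2$ in place of $S,\delta,\gamma$, and $P(s)$ becomes $P(\omega s)$. We subtract $\inf h$ from $h$ and $z$, so that $h\ge0$ and $|\nabla h|^2\le2Lh$. Under (H2) we also translate $u^*$ to $0$. The closed loop now satisfies

$$\dot u=aU'(\theta),\qquad\dot\theta=1+k\dot z. \tag{5.1}$$

In Lemmas 1 and 2, (H1) and (P) hold, and $a$ is either constant or equal to $a_0(1+t)^{-1/3}$. Until the end of the proof of Theorem 1, $C$ and $C_0$ denote constants independent of $k$, of the amplitude and of the solution.

**Lemma 1:** *Let $v=u-aU(\theta)$ and $V=h(v)+kS$. Then, almost everywhere,*

$$\dot V\le-\frac{k\delta}2(\dot z^2+S)+C_0ka^4+C|\dot a|\,|\nabla h(v)|. \tag{5.2}$$

**Proof:** By (5.1),

$$\dot v=-k\dot z\,\dot u-\dot a\,U(\theta). \tag{5.3}$$

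Since $\dot y=\nabla h(u)\cdot\dot u$ and $|(\nabla h(u)-\nabla h(v))\cdot\dot u|\le Ca^2$, we get

$$\frac d{dt}h(v)\le-k\dot y\dot z+Cka^2|\dot z|+C|\dot a|\,|\nabla h(v)|.$$

Add $k$ times the second inequality in (2.2). The terms $k\dot y\dot z$ cancel, and Young's inequality applied to $Cka^2|\dot z|$ gives (5.2). ◁

The next lemma says that a large gradient forces either a drop of the measured cost or a large dissipation.

**Lemma 2:** *Fix $t$, write $a=a(t)$, and let $J=\big(\int_t^{t+4\pi}(\dot z^2+S)\,ds\big)^{1/2}$. At least one of the following inequalities holds:*

$$k\big(z(t+4\pi)-z(t)\big)\le-2\pi, \tag{5.4}$$

$$a\,|\nabla h(u(t))|\le C(1+kJ)^3(J+a^2). \tag{5.5}$$

**Proof:** Suppose that (5.4) fails. By (5.1) there is $t'\in(t,t+4\pi)$ with $\theta(t')=\theta_0+2\pi$, where $\theta_0=\theta(t)$. Choose a unit vector $\ell$ with $\nabla h(u(t))=|\nabla h(u(t))|\,\ell$, and define

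$$\varphi(\theta)=\sin\Big(\frac{\theta-\theta_0}2\Big)\,\ell\cdot U'(\theta),\qquad \psi(s)=\sin\Big(\frac{\theta(s)-\theta_0}2\Big)\,\varphi(\theta(s)).$$

All time integrals below are over $[t,t']$. We have $\psi(t)=\psi(t')=0$, $|\psi|\le C$, $|\dot\psi|\le C|\dot\theta|$ and $\int\dot\theta^2\le C(1+kJ)^2$. Integration by parts and the first inequality in (2.2) give

$$\int\psi\dot y=\int\psi\dot z-\int\dot\psi\,(y-z)\le C(1+kJ)J. \tag{5.6}$$

On $[t,t']$ the amplitude lies between $a/C$ and $a$, and $|\nabla h(u(s))-\nabla h(u(t))|\le Ca$. Since $\dot y=a(s)\,U'(\theta)\cdot\nabla h(u)$, it follows that

$$\int\psi\dot y\ge\frac aC\,|\nabla h(u(t))|\int\varphi(\theta)^2-Ca^2. \tag{5.7}$$

Finally, the Cauchy–Schwarz inequality gives

$$\int\varphi(\theta)^2\int\dot\theta^2\ge\Big(\int_{\theta_0}^{\theta_0+2\pi}|\varphi(\theta)|\,d\theta\Big)^2\ge\frac1C. \tag{5.8}$$

The last bound is uniform in $\ell$ and $\theta_0$ by compactness, because $\ell\cdot U'$ never vanishes identically. Combining (5.6)–(5.8) yields (5.5). ◁

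**Proof of Theorem 1:** Define

$$\varepsilon=ka^2,\qquad M=(2C_0+1)\varepsilon^2,\qquad E=V+Mz .$$

By (5.2) and the inequality $M|\dot z|\le k\delta\dot z^2/4+M^2/(k\delta)$,

$$\dot E\le-\frac{k\delta}4(\dot z^2+S)+Cka^4(1+\varepsilon)^2. \tag{5.9}$$

By (2.2), $M|z-y|\le kS/2+M^2/(2k\delta)$. Since $y=h(u)\ge0$, we obtain

$$h(v)-Ca^2\varepsilon^3\le E\le h(v)+Mh(u)+2kS+Ca^2\varepsilon^3. \tag{5.10}$$

Divide time into the windows $[4\pi j,4\pi(j+1)]$. Call a window *stalled* if the increment of $E$ over it exceeds $-ka^4$. Since $E$ is bounded below, a stalled window exists.

If (5.4) holds on a window, then by (5.2) the increment of $E$ is at most

$$4\pi C_0ka^4-2\pi M/k=-2\pi ka^4 .$$

Hence (5.5) holds on every stalled window. On such a window, integration of (5.9) gives $J\le Ca^2(1+\varepsilon)$, so that $1+kJ\le C(1+\varepsilon)^2$. By (5.5), (H2) and $|\dot u|\le Ca$,

$$|u|+|v|\le Ca(1+\varepsilon)^7$$

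throughout the window. At some time in the window we also have $S\le J^2/(4\pi)$. At that time, (5.10) and $h(u)\le L|u|^2/2$ give

$$E\le Ca^2(1+\varepsilon)^{16}. \tag{5.11}$$

By (5.9), $E$ increases by at most $Ca^2\varepsilon(1+\varepsilon)^2$ on any interval of length at most $4\pi$. Thus (5.11) holds, with a larger constant, at the end of every stalled window. Over every other window $E$ decreases. After one more enlargement of $C$, (5.11) holds at all times after the first stalled window. Now (5.10) and (H2) give $|v|\le Ca(1+\varepsilon)^8$ at those times, and (2.3) follows.

For the second assertion, $\dot u$ is bounded, so the closed loop is forward complete. By (2.3) and the hypothesis on the plant, its period map satisfies the assumption of Fact I. A fixed point gives the periodic solution. ◁

**Remark 1:** For an entire solution with $u$ and $S$ bounded, $E$ is bounded on $\mathbb R$. Stalled windows then occur arbitrarily far in the past, so $|u(t)|\le Ca(1+\varepsilon)^8$ for all $t\in\mathbb R$.

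**Proof of Theorem 2:** Here constants may depend on $k$ and $a_0$. The functions $a^4$ and $|\dot a|$ are integrable on $\mathbb R_+$, whereas $a^2$ is not. Since $|\nabla h(v)|\le C(1+V)$, inequality (5.2) and Gronwall's lemma show that $V$ and $\nabla h(v)$ are bounded. Integrating (5.2) then gives

$$\int_0^\infty(\dot z^2+S)\,dt<+\infty. \tag{5.12}$$

Let $J_j$ be the value of $J$ at $t_j=4\pi j$, so that $\sum J_j^2<+\infty$. By the Cauchy–Schwarz inequality, (5.4) implies $kJ\ge\sqrt\pi$. For large $j$, Lemma 2 therefore gives

$$a(t_j)^2|\nabla h(u(t_j))|^2\le C\big(J_j^2+a(t_j)^4\big).$$

On $[t_j,t_{j+1}]$ we have $|v-u(t_j)|\le Ca(t_j)$. Summing over $j$, we get

$$\int_0^\infty a^2|\nabla h(v)|^2\,dt<+\infty. \tag{5.13}$$

By (5.3),

$$\Big|\frac d{dt}|\nabla h(v)|^2\Big|\le C\,|\nabla h(v)|\,\big(a|\dot z|+|\dot a|\big),$$

and the right-hand side is integrable by (5.12) and (5.13). Hence $|\nabla h(v)|^2$ has a limit. The limit is zero, by (5.13) and because $\int a^2=+\infty$. (Such arguments are familiar from gradient methods with errors [3].) Since $u-v\to0$, we conclude that $\nabla h(u)\to0$. The last assertion follows from (H2). ◁

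**Proof of Proposition 1:** Put $\chi_j=\dot\xi_j$ for $j=0,\dots,n$. By (3.1) these are functions of the state and the input. Let

$$\chi=(\chi_1,\dots,\chi_n),\qquad\bar\chi=\sum_{j=1}^n\partial_jh(x)\,\chi_j,\qquad w=\nabla h(x)\cdot\dot u,\qquad r=|\chi|^2+|\dot u|^2.$$

Differentiating (3.1) and using (H1), we find

$$\begin{aligned}\dot{\bar\chi}&=A_1\bar\chi+b_1w+O(r),&\tfrac d{dt}h(x)&=c_1\bar\chi+d_1w,\\ \dot\chi_0&=A_2\chi_0+b_2\tfrac d{dt}h(x),&\dot z&=c_2\chi_0+d_2\tfrac d{dt}h(x).\end{aligned}$$

All $O$-bounds in this proof are global. Thus $\zeta=(\bar\chi,\chi_0)$ satisfies

$$\dot\zeta=A\zeta+bw+O(r),\qquad\dot z=c\zeta+dw, \tag{5.14}$$

where $(A,b,c,d)$ realizes $P$ and $A$ is Hurwitz.

Since $W(0)=G(0)=1$, we have $x_j-u_j=c_1A_1^{-1}\chi_j$ and $z-h(x)=c_2A_2^{-1}\chi_0$. Taylor's formula gives $h(x)-h(u)=c_1A_1^{-1}\bar\chi+O(|\chi|^2)$. Therefore

$$w=\dot y+O(r),\qquad(y-z)^2\le C(|\zeta|^2+|\chi|^4). \tag{5.15}$$

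In Fact II we may replace $|\zeta|^2$ by $|\zeta|^2+(c\zeta+dw)^2$, after decreasing $\kappa$. This is clear if $d=0$. If $d>0$, then $P-\kappa'$ is SPR for small $\kappa'>0$, and Fact II applied to it supplies the extra term $-\kappa'w^2$. Using (5.14), (5.15) and Young's inequality, we obtain

$$\frac d{dt}Q(\zeta)\le\dot y\dot z-\frac\kappa2(|\zeta|^2+\dot z^2)+C(|\chi|^4+|\dot u|^4).$$

Since $\dot\chi_j=A_1\chi_j+b_1\dot u_j$ for $j\ge1$, there is a positive definite quadratic form $Q_1$ with $\frac d{dt}Q_1(\chi)^2\le-|\chi|^4+C|\dot u|^4$. For large $K$, the function $S=Q(\zeta)+KQ_1(\chi)^2$ satisfies (2.2) with suitable $\delta$ and $\gamma$. ◁

For Theorems 3 and 4 we fix $k$ and shift time so that $\theta=t+kz$. Choose $\lambda>0$ such that the eigenvalues of $A_1$ and $A_2$ have real parts less than $-\lambda$. Define

$$H=\nabla^2h(0),\qquad B=\int_0^{2\pi}U'(s)\,(P*U')(s)^T\,ds.$$

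The matrix $H$ is positive definite by (H2).

**Lemma 3:** *Consider (2.1), (3.1) under (H1) and (H2), and let $\eta>0$. The following holds for all sufficiently small $\rho>0$ and all $a\in(0,\rho]$. Let $e$ be either*

(i) *the difference $u-\bar u$ for two bounded entire solutions with $|u|,|\bar u|\le\rho$, or*

(ii) *the $u$-component of a solution of the variational equation along one such solution, where the variational solution is $O(\exp(-\lambda s))$ as $s\to-\infty$.*

*Then, for every $t$,*

$$\big|e(t+2\pi)-(I-ka^2BH)e(t)\big|\le\eta a^2N,\qquad N:=\sup_{s\le t+2\pi}\exp(\lambda(s-t))\,|e(s)|. \tag{5.16}$$

**Proof:** For bounded entire solutions, $x=W*u$ and $z=G*h(x)$. Hence, uniformly in time,

$$x=O(\rho),\qquad z=O(\rho^2),\qquad\dot z=O(a\rho),\qquad\dot u(s)=aU'(s)+O(a\rho^2).$$

In case (ii), let the barred solution be the unbarred one. Put $x_\sigma=\sigma x+(1-\sigma)\bar x$, and define $z_\sigma$ in the same way. In both cases,

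$$\dot e=ka\,\big[G*\big(q\cdot(W*e)\big)\big]\,D, \tag{5.17}$$

where

$$q(s)=\int_0^1\nabla h(x_\sigma(s))\,d\sigma,\qquad D(s)=\int_0^1U''(s+kz_\sigma(s))\,d\sigma .$$

We write $o(1)$ for quantities that tend to zero with $\rho$, uniformly in $a$, in time and in the solutions. The functions $q$ and $\Gamma=G*q$ are $O(\rho)$. By continuity of $\nabla^2h$,

$$\dot\Gamma=aH(P*U')+a\,o(1). \tag{5.18}$$

For $s\le t+2\pi$, (5.17) gives $|\dot e(s)|\le Ca\rho N\exp(\lambda(t-s))$. By integration, a bound of the same form holds for $|e(s)-e(t)|$. Since $W(0)=1$, it also holds for $|(W*e)(s)-e(t)|$. On $[t,t+2\pi]$ we therefore have

$$G*\big(q\cdot(W*e)\big)=\Gamma\cdot e(t)+O(a\rho^2N),\qquad D=\tilde U''+O(a\rho).$$

Here $\tilde U(s)=\int_0^1U(s+kz_\sigma(t))\,d\sigma$ is $2\pi$-periodic and satisfies $\tilde U'=U'+O(\rho^2)$. Integrating (5.17), we get

$$e(t+2\pi)-e(t)=ka\Big(\int_t^{t+2\pi}\tilde U''\,\Gamma^T\,ds\Big)e(t)+O(a^2\rho^2N).$$

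Since $P*U'$ has zero mean, (5.18) gives $\Gamma(t+2\pi)-\Gamma(t)=a\,o(1)$. Integration by parts and (5.18) show that the last integral equals $-aBH+a\,o(1)$. This proves (5.16). ◁

**Proof of Theorem 3:** By Proposition 1 and Theorem 1, the period map satisfies the assumption of Fact I, and a periodic solution exists. By Remark 1, for $a\le1$ every bounded entire solution satisfies $|u|\le Ca$ on $\mathbb R$. By Fact I it remains to prove that there is only one such solution.

For $\ell\ne0$, let $\hat u_m$ be the Fourier coefficients of $\ell\cdot U'$. Parseval's identity gives

$$\ell^TB\ell=2\pi\sum_{m\in\mathbb Z}\operatorname{Re}P(im)\,|\hat u_m|^2>0.$$

Consequently, in the norm $|e|_H=(e^THe)^{1/2}$, the matrix $I-ka^2BH$ has norm at most $1-\kappa a^2$, for some $\kappa>0$ and all small $a$.

Let $e$ be the difference of the inputs of two bounded entire solutions. For any $\eta>0$, Lemma 3 applies when $a$ is small, and gives

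$$\sup_{\mathbb R}|e|_H\le(1-\kappa a^2+C\eta a^2)\sup_{\mathbb R}|e|_H,$$

with $C$ independent of $\eta$. Taking $\eta<\kappa/C$, we get $e=0$. Since $A_1$ and $A_2$ are Hurwitz, the bounded plant states coincide as well. ◁

**Proof of Theorem 4:** In normalized time, $B=\pi\operatorname{Re}P(i)<0$. Put $\kappa=-kBH>0$. Fix a small $\eta$, and then a small $\rho$ as in Lemma 3. For two bounded entire solutions with $|u|,|\bar u|\le\rho$, (5.16) gives

$$(1+\kappa a^2)\sup|e|\le(1+C\eta a^2)\sup|e|,$$

so $e=0$. Thus there is at most one such solution.

Suppose that some solution satisfies $\limsup|u|\le\rho$. It is bounded, and every limit of its translates by multiples of $2\pi$ tending to infinity is a bounded entire solution with $|u|\le\rho$. By uniqueness, that entire solution is $2\pi$-periodic and attracts every solution with $\limsup|u|\le\rho$.

As $\rho\to0$, the variational equation along the periodic solution converges uniformly to a linear system with constant coefficients. This system has a simple eigenvalue $0$, whose eigenvector has a non-zero $u$-component, and its other eigenvalues are stable. For small $\rho$ there is therefore one real Floquet multiplier $m$ near $1$, and the others lie inside the unit disc. The Floquet solution for $m$ satisfies (ii) in Lemma 3, with $N\le2\exp(2\pi\lambda)|e(0)|$ at $t=0$. By (5.16),

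$$m\ge1+\kappa a^2-2\exp(2\pi\lambda)\,\eta a^2>1$$

if $\eta$ was chosen small enough. The periodic solution thus corresponds to an unstable hyperbolic fixed point of the period map, which is a $C^1$ diffeomorphism. Its stable manifold has measure zero. ◁

**Proof of Theorem 5:** The normalization of time changes only the positive constants $\alpha$ and $\beta$. Let $\Omega=\dot\theta=1+k\dot z$ and, for $u>0$, let $\Lambda=\sqrt{\beta kau}$. Differentiating (4.1), we get

$$\ddot\Omega+\alpha\dot\Omega+\beta(\Omega-1)=\Lambda^2\cos\theta,\qquad\dot\Lambda=O(1/\Lambda).$$

Define $X=(p_1,p_2)$ by

$$p_1=\frac\Omega\Lambda,\qquad p_2=\frac{\dot\Omega}\Lambda-\frac{\sin\theta}{p_1}.$$

In the derivative of $p_2$ the two terms $\Lambda\cos\theta$ cancel. For $X$ in a compact subset of $\{p_1>0\}$ and $\Lambda\ge1$, we obtain $\dot\theta=\Lambda p_1$ and

$$\begin{aligned}\dot p_1&=p_2+\frac{\sin\theta}{p_1}+O(1/\Lambda),\\ \dot p_2&=\Big(\frac{\sin\theta}{p_1^2}-\alpha\Big)\Big(p_2+\frac{\sin\theta}{p_1}\Big)-\beta p_1+O(1/\Lambda).\end{aligned} \tag{5.19}$$

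Write (5.19) as $\dot X=\bar F(X)+\partial_\theta\Phi(X,\theta)+O(1/\Lambda)$, where $\Phi$ is smooth and $2\pi$-periodic in $\theta$, and

$$\bar F(X)=\Big(p_2,\ -\alpha p_2-\beta p_1+\frac1{2p_1^3}\Big).$$

Then $Y=X-\Phi(X,\theta)/(\Lambda p_1)$ satisfies $Y=X+O(1/\Lambda)$ and $\dot Y=\bar F(Y)+O(1/\Lambda)$.

The field $\bar F$ vanishes at $X^*=((2\beta)^{-1/4},0)$, and its linearization there has the Hurwitz characteristic polynomial $s^2+\alpha s+4\beta$. A quadratic Lyapunov function therefore provides a small ellipse $\mathcal E$ around $X^*$ and a number $\Lambda_0$ with the following property. If $Y(t_0)$ is interior to $\mathcal E$, then $Y\in\mathcal E$ and $\Omega\ge2$ for as long as $\Lambda\ge\Lambda_0$.

During that time $\dot z\ge1/k$, and $\dot z$ and $\ddot z$ are $O(\Lambda)$. Hence (4.1) gives $|u^2/2-z|\le C\sqrt u$, and so

$$\tfrac12u(t)^2+C\sqrt{u(t)}\ \ge\ \tfrac12u(t_0)^2-C\sqrt{u(t_0)}+\frac{t-t_0}k .$$

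If $u(t_0)$ is large enough, $\Lambda$ never falls to $\Lambda_0$, and $u(t)\to+\infty$.

By (4.1), the map $(t,u,z,\dot z)\mapsto(\theta,u,\Omega,\dot\Omega)$ is a diffeomorphism of $\mathbb R^4$. The conditions on $Y(t_0)$ and $u(t_0)$ thus define a non-empty open set of initial times and states. All solutions are entire, so the flow carries this set to a non-empty open set of states at any prescribed initial time. ◁

## 6. Conclusions and Future Work

For the phase-modulated law (2.1), the descent of the cost is tied to the supply rate of the plant by the exact identity (2.4). Under (H1), (H2) and (P), this gives a global ultimate bound at every tuning, and exact convergence when the amplitude decays. For Wiener–Hammerstein plants with identical actuators, positive realness marks the limit of what the law can achieve at all frequencies.

Several questions remain. We have not treated plants that are positive real but not strictly so, actuators that differ between channels, or costs with unbounded Hessian. The exponent $8$ in (2.3) has not been optimized, and we do not know whether the bound can be made independent of the gain. Finally, Theorem 5 shows that a global theory covering plants of relative degree two needs a different control law.
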